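\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,top=30mm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ts}{\Theta_{\star}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}

\title{Short Proofs for Low-Rank Heavy-Tailed Multiresponse Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Li and Wang on quantized low-rank multi-task learning with heavy-tailed data. We first show that the spectral norm of the estimator is bounded a priori, so that the population covariance can replace the sample covariance in the optimality condition. We then use one scalar inequality to control the product of a sub-Gaussian vector and a dependent heavy-tailed vector. For the same estimator and thresholds, we obtain the original rate in the Frobenius norm and a rank-free rate in the spectral norm. The same tools prove their second theorem, on matrix-type responses. We also correct the dependence of the constants on the model parameters.
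\end{abstract}

\section{Introduction}

Data are often rounded to a coarse grid before they are stored or transmitted. Adding a random dither first makes the rounding error unbiased, and a triangular dither also makes its variance independent of the input (Gray and Stockham (1993)\cite{Gray}). Chen et al.\ (2022)\cite{ChenNgWang} used this to estimate covariance matrices from quantized samples. Chen et al.\ (2023)\cite{ChenWangNg} applied it to low-rank multivariate regression with sub-Gaussian data.

Heavy tails are a separate difficulty. Fan et al.\ (2021)\cite{Fan} showed that shrinking large observations restores nearly sub-Gaussian rates in low-rank recovery, and Minsker (2018)\cite{Minsker} estimated the mean of a random matrix by truncating its spectrum. Li and Wang (2023)\cite{LiWang} combined shrinkage with dithering. Their main result, Theorem 1, gives the rate $\sqrt{rd\log d/n}$ for multi-task learning with rank $r$ and dimension $d$. Their Theorem 2 treats matrix responses. The proofs expand each sample moment into signal and quantization terms and bound these one by one. They also import a bound of Li et al.\ (2021) for shrunken covariances (reference 13 of \cite{LiWang}), Lemma 5 and the proof of Theorem 1 of \cite{Fan}, Lemmas 3 and 4 and the proof of Theorem 3 of \cite{ChenWangNg}, and Corollary 3.1 of \cite{Minsker}. We know of no other proof.

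In this paper we prove both theorems from three short lemmas and use none of those results. There are two simplifications. First, the optimality condition, evaluated at one singular vector, bounds the spectral norm of the multi-task estimator. Its error bound then needs neither a cone condition nor strong convexity of the empirical loss. Second, the inequality
$$e^{2xy-y^2}\le 1+2xy+y^2e^{x^2}$$
handles the heavy-tailed cross-covariance, the quantization error of the response and the sub-Gaussian sample covariance in one stroke. Under fourth moments, the remaining fluctuations are blocks of a single sample covariance matrix.

Several ingredients are old. Inequality (\ref{rank}) is the decomposability argument of Recht et al.\ (2010)\cite{Recht} and Negahban and Wainwright (2011)\cite{Negahban}. Koltchinskii et al.\ (2011)\cite{KLT} argue by subgradients for a loss that contains the population covariance by construction, and Giraud (2011)\cite{Giraud} allows singular designs when bounding the prediction error. Lemma \ref{matrix} and its proof follow Ahlswede and Winter (2002)\cite{AW}. Applying concentration directly to a quantized vector follows \cite{ChenNgWang,ChenWangNg}. The scalar inequality above is a two-variable relative of those used for self-normalized sums by Bercu and Touati (2008)\cite{Bercu} and Delyon (2009)\cite{Delyon}. We have not seen the a priori bound in Lemma \ref{det}, or Lemma \ref{cross}(i), elsewhere.

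Section \ref{notation} fixes notation and lists the textbook facts we use. Section \ref{main} contains the theorems and their proofs. Section \ref{disc} explains why the statement in \cite{LiWang} needs the corrections we make.

\subsection{Notation}\label{notation}

We write $\|\cdot\|_{\op}$, $\|\cdot\|_F$ and $\|\cdot\|_\star$ for the spectral, Frobenius and nuclear norms, $\langle A,B\rangle=\tr(A^\top B)$, and $\preceq$ for the semidefinite order. The letters $u,v$ always denote unit vectors, and $\|U\|_{\psi_2}=\sup_u\sup_{j\ge1}j^{-1/2}(\E|u^\top U|^j)^{1/j}$. The average over $n$ i.i.d.\ copies is $\En$, and
$$\D(U,V):=\big\|\En UV^\top-\E\, UV^\top\big\|_{\op}.$$
We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Constants may always depend on those implicit in hypotheses stated with $\asymp$. The dimensions $d_1,d_2,s$ are at least $2$, so that their logarithms are positive. The following facts are in Vershynin (2018)\cite{Vershynin}.
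\begin{itemize}
\item[(F1)] (Golden--Thompson) $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A,B$.
\item[(F2)] If $\|U\|_{\psi_2}\le a$, then $\E\exp((u^\top U)^2/(Ca)^2)\le2$ for an absolute constant $C$. A vector with independent centered coordinates bounded by $a$ has $\|U\|_{\psi_2}\lesssim a$.
\item[(F3)] There is a set of at most $9^{p+q}$ pairs $(u,v)$ over which $\|A\|_{\op}\le2\max u^\top Av$ for all $A\in\mathbb{R}^{p\times q}$.
\end{itemize}

\section{Main results}\label{main}

\subsection{Multi-task learning from quantized heavy-tailed data}

The data are $n$ independent copies of $(X,Y)\in\mathbb{R}^{d_1}\times\mathbb{R}^{d_2}$, where
$$Y=\Ts^\top X+\epsilon,\qquad \E[\epsilon\mid X]=0.$$
Put $\Sigma_{XX}=\E XX^\top$ and $\Sigma_{XY}=\E XY^\top=\Sigma_{XX}\Ts$. Throughout this subsection, for some $R,\kappa_0>0$,
$$\rank(\Ts)\le r,\qquad\|\Ts\|_{\op}\le R,\qquad\lambda_{\min}(\Sigma_{XX})\ge\kappa_0.$$

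The estimator of \cite{LiWang} first shrinks each observation to $\hX=(1\wedge\tau/\|X\|_2)X$ and $\hY=(1\wedge\varpi/\|Y\|_2)Y$. It then quantizes coordinatewise:
$$\tX=Q_{\eta_1}(\hX+\Lambda_1),\qquad\tY=Q_{\eta_2}(\hY+\Lambda_2),\qquad Q_\eta(x)=\eta\big(\lfloor x/\eta\rfloor+\tfrac12\big),\quad Q_0(x)=x.$$
Each coordinate of $\Lambda_2$ is uniform on $[-\eta_2/2,\eta_2/2]$, and each coordinate of $\Lambda_1$ is a sum of two uniform variables on $[-\eta_1/2,\eta_1/2]$. All these uniform variables are independent of each other and of the data. Finally, with $A=\En\tX\tX^\top-\frac{\eta_1^2}{4}I$, $B=\En\tX\tY^\top$ and $\lambda>0$,
\begin{equation}\label{est}
\hT\in\underset{\Theta\in\mathbb{R}^{d_1\times d_2}}{\arg\min}\ \big\{\langle\Theta,A\Theta\rangle-2\langle\Theta,B\rangle+\lambda\|\Theta\|_\star\big\}.
\end{equation}
The first lemma is deterministic. It reduces the problem to bounding
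$$\alpha_1:=\|A-\Sigma_{XX}\|_{\op},\qquad\alpha_2:=\|B-\Sigma_{XY}\|_{\op}.$$

\begin{lemma}\label{det}
If $R\alpha_1+\alpha_2\le\lambda/4$, then every minimizer in (\ref{est}) satisfies $\|\hT\|_{\op}\le2R$ and
\begin{equation}\label{bounds}
\|\hT-\Ts\|_{\op}\le\lambda/\kappa_0,\qquad\|\hT-\Ts\|_F\le\sqrt{2r}\,\lambda/\kappa_0.
\end{equation}
If also $\lambda<4\kappa_0R$, the minimizer exists and is unique.
\end{lemma}

\begin{proof}
If $\lambda<4\kappa_0R$, then $\alpha_1<\kappa_0$ and $A$ is positive definite, which gives the last claim. In general, the existence of a minimizer forces $A\succeq0$. Put $\mu=\lambda/2$ and $\Delta=\hT-\Ts$. The optimality condition is
$$A\hT+\mu G=B\qquad\text{for some $G$ with }\|G\|_{\op}\le1,\quad\langle G,\hT\rangle=\|\hT\|_\star.$$
Suppose $\sigma=\|\hT\|_{\op}>0$, and let $\hT v=\sigma u$. The conditions on $G$ force $Gv=u$. Hence
$$u=(\sigma A+\mu I)^{-1}A\Ts v+(\sigma A+\mu I)^{-1}(B-A\Ts)v.$$
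Since $\|B-A\Ts\|_{\op}\le\mu/2$, taking norms gives $1\le R/\sigma+1/2$. Thus $\sigma\le2R$.

We can now rewrite the optimality condition as
\begin{equation}\label{pop}
\Sigma_{XX}\Delta=N-\mu G,\qquad N:=(B-\Sigma_{XY})-(A-\Sigma_{XX})\hT,
\end{equation}
where $\|N\|_{\op}\le\alpha_2+2R\alpha_1\le\mu$. This gives the spectral bound. Taking the inner product with $\Delta$ gives $\kappa_0\|\Delta\|_F^2\le\mu(\|\Delta\|_\star+\|\Ts\|_\star-\|\hT\|_\star)$. The Frobenius bound therefore follows from
\begin{equation}\label{rank}
\|\Delta\|_\star+\|\Ts\|_\star-\|\Ts+\Delta\|_\star\le2\sqrt{2\rank(\Ts)}\,\|\Delta\|_F,
\end{equation}
which holds for any two matrices. Indeed, let $P$ and $P'$ project onto the orthogonal complements of the column and row spaces of $\Ts$, and put $\Delta'=\Delta-P\Delta P'$. Since $\|\Ts+P\Delta P'\|_\star=\|\Ts\|_\star+\|P\Delta P'\|_\star$, the left side is at most $2\|\Delta'\|_\star$. Moreover $\rank(\Delta')\le2\rank(\Ts)$ and $\|\Delta'\|_F\le\|\Delta\|_F$.
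\end{proof}

The next two lemmas supply all the concentration we need. The first is a standard form of the matrix Bernstein inequality. In both, $t>0$ is arbitrary.

\begin{lemma}\label{matrix}
Let $H$ be a random symmetric $p\times p$ matrix with $\|H\|_{\op}\le L$. With probability at least $1-2pe^{-t}$,
$$\|\En H-\E H\|_{\op}\le\|\E H^2\|_{\op}/L+2Lt/n.$$
For $H=VV^\top$ with $\|V\|_2^2\le L$, this implies
\begin{equation}\label{upper}
\|\En VV^\top\|_{\op}\le2\|\E VV^\top\|_{\op}+2Lt/n.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=\pm(H-\E H)/(2L)$ and $\nu=\|\E H^2\|_{\op}/(4L^2)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^Z\preceq e^\nu I$. Removing one summand at a time by (F1) gives $\E\tr e^{Z_1+\dots+Z_n}\le pe^{n\nu}$. By Markov's inequality, $\lambda_{\max}(\sum_iZ_i)>n\nu+t$ has probability at most $pe^{-t}$ for each sign. For (\ref{upper}), use $H^2\preceq LH$.
\end{proof}

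\begin{lemma}\label{cross}
Let $U\in\mathbb{R}^p$ and $V\in\mathbb{R}^q$ be random vectors, possibly dependent, and let $a,b>0$.

(i) Suppose $\E[(v^\top V)^2\exp((u^\top U)^2/a^2)]\le b^2$ for all $u,v$. Outside an event of probability at most $e^{-t}$,
$$\|\En VV^\top\|_{\op}\le b^2\quad\text{implies}\quad\D(U,V)\lesssim ab\sqrt{(p+q+t)/n}.$$

(ii) If $\|U\|_{\psi_2}\le a$, then $\D(U,U)\lesssim a^2\big(\sqrt{(p+t)/n}+(p+t)/n\big)$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
(i) Rescale so that $a=1$. The second derivative of $e^{-z^2}$ is at most $1$. So Taylor's formula in $y$ gives
$$e^{2xy-y^2}=e^{x^2}e^{-(y-x)^2}\le1+2xy+y^2e^{x^2}.$$
Fix $\theta>0$, and take $x=u^\top U$ and $y=\theta v^\top V$. Then $\E e^{2xy-y^2}\le\exp(2\E xy+\theta^2b^2)$. Put $h=(3(p+q)+t)/n$. By independence of the samples and Markov's inequality,
$$2(\En xy-\E xy)\le\theta^2b^2+\En y^2+h$$
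with probability at least $1-e^{-nh}$. A union bound over the pairs in (F3) gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{self}
\D(U,V)\le\theta\big(b^2+\|\En VV^\top\|_{\op}\big)+h/\theta.
\end{equation}
Take $\theta=\sqrt h/b$.

(ii) By (F2), rescale so that $\E\exp(2(u^\top U)^2)\le2$ for all $u$. Then (\ref{self}) holds with $V=U$ and $b^2=2$, and $\|\En UU^\top\|_{\op}\le1+\D(U,U)$. Take $\theta=\frac12\wedge\sqrt h$ and rearrange.
\end{proof}

We can now state the main theorem. Write
$$d=d_1\vee d_2,\qquad\eta=\eta_1\vee\eta_2,\qquad\rho=\delta\sqrt{d\log d/n}.$$

\begin{theorem}\label{thm1}
Let $\delta\ge1$, and consider either of the following cases.

(a) $\E(u^\top X)^4\le M$ and $\E(v^\top Y)^4\le M$ for all $u,v$, and $n\ge d_1\log d_1$. Choose $\tau\asymp(nd_1M/\log d_1)^{1/4}$ and $\varpi\asymp(nd_2M/\log d_2)^{1/4}$, and put
$$\Gamma=(\sqrt M+\eta^2)(R+1).$$

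(b) $\|X\|_{\psi_2}\le\kappa$, there is $k>1$ with $\big\|\E[(v^\top\epsilon)^2\mid X]\big\|_{L^k}\le M$ for all $v$, and $n\ge d_1$. Choose $\hX=X$ and $\varpi\asymp\sqrt{n(R+M)/\log d_2}$, and put
$$\Gamma=(1+\eta^2)(R+1)+(1+\eta_1)\sqrt M+R^{3/2}.$$

There is a constant $C_0$, absolute in (a) and depending only on $\kappa,k$ in (b), such that the following holds for $\lambda\ge C_0\Gamma\rho$. With probability at least $1-d^{-\delta}$, all conclusions of Lemma \ref{det} hold. In particular, for $\lambda=C_0\Gamma\rho$ every minimizer satisfies
$$\|\hT-\Ts\|_{\op}\le\frac{C_0\Gamma\delta}{\kappa_0}\sqrt{\frac{d\log d}{n}},\qquad\|\hT-\Ts\|_F\le\frac{C_0\Gamma\delta}{\kappa_0}\sqrt{\frac{2rd\log d}{n}}.$$
\end{theorem}

\begin{remark}\label{compare}
Theorem 1 of \cite{LiWang} bounds the error by a constant times $(\sqrt M+\eta^2)(R+1)\sqrt r\rho$. It is stated in the spectral norm and argued in the Frobenius norm, and we cover both. Its failure probabilities are $3d^{2-\delta}$ in (a) and $5d^{1-\delta}+4e^{-cd}$ in (b), once a misprinted inequality sign is reversed. Both exceed ours. Its condition $n>C_1\delta^2(M+\eta_1^4)d_1\log d_1$ in (a) implies ours when $C_1\ge\kappa_0^{-2}$, because $M\ge\kappa_0^2$. We do not need its assumption $\E X=0$.
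\end{remark}

\begin{remark}\label{reading}
We depart from the printed statement in three places, all discussed in Section \ref{disc}. First, in (b) we have $\Gamma\asymp(\sqrt M+\eta^2)(R+1)$ for fixed $M,R>0$. This is the printed bound, uniformly in $n,d_1,d_2,r,\delta,\eta_1,\eta_2$, but its constant depends on $M,R,k$. Without that dependence the claim is false. Second, we assert existence of a minimizer only for $\lambda<4\kappa_0R$. For larger $\lambda$ existence can fail, and the zero matrix already satisfies (\ref{bounds}). Third, we read the printed choice $\lambda\asymp(\sqrt M+\eta^2)R\rho$ with a sufficiently large constant, which for $R<1$ absorbs the ratio $(R+1)/R$.
\end{remark}

\begin{proof}
By Lemma \ref{det}, it suffices to show $R\alpha_1+\alpha_2\lesssim\Gamma\rho$. We use Lemmas \ref{matrix} and \ref{cross} with $t=5\delta\log d$, so that $\sqrt{t(d+t)/n}\lesssim\rho$. In each case the failure probabilities add up to at most $7de^{-t}\le d^{-\delta}$.

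We first recall the effect of dithering. On a grid of width $1$, a uniform dither rounds a point at fraction $f$ between two grid points upward with probability $f$. The error has mean $0$ and variance $f(1-f)$. A second uniform dither makes $f$ uniform, so the total error has variance $\frac1{12}+\frac16=\frac14$. Consequently
$$\E A=\E\hX\hX^\top,\qquad\E B=\E\hX\hY^\top.$$
Let $\xi=\tX-\hX$ and $\zeta=\tY-\hY$. Given $(X,Y)$, their coordinates are independent, centered, and bounded by $\frac32\eta_1$ and $\eta_2$ respectively. So (F2) applies conditionally. With the shrinkage biases $\beta_1=\|\E\hX\hX^\top-\Sigma_{XX}\|_{\op}$ and $\beta_2=\|\E\hX\hY^\top-\Sigma_{XY}\|_{\op}$, we have
\begin{equation}\label{split}
\alpha_1\le\D(\tX,\tX)+\beta_1,\qquad\alpha_2\le\D(\tX,\hY)+\D(\zeta,\tX)+\beta_2.
\end{equation}

Put $K=\sqrt M+\eta^2$ in (a) and $K=1+\eta^2$ in (b), so that $\|\E\tX\tX^\top\|_{\op}\lesssim K$. Conditioning on $(X,Y,\xi)$ shows that Lemma \ref{cross}(i) applies to $(\zeta,\tX)$ with $a^2=CK$ and $b^2=CKt$. Hence
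\begin{equation}\label{zeta}
\|\En\tX\tX^\top\|_{\op}\lesssim Kt\quad\text{implies}\quad\D(\zeta,\tX)\lesssim K\rho.
\end{equation}

(a) Since $n\ge d_1\log d_1$,
$$\|\tX\|_2^2\lesssim\tau^2+\eta_1^2d_1\lesssim K\sqrt{nd_1/\log d_1}\lesssim Kn.$$
So (\ref{upper}) gives the premise of (\ref{zeta}). Now stack $\tX$ and $\hY$ into one vector $V\in\mathbb{R}^{d_1+d_2}$. Then $\|V\|_2^2\le L:=CK\sqrt{nd/\log d}$. Shrinkage does not increase the absolute value of any linear form, so $\E(v^\top V)^4\lesssim K^2$. By Cauchy--Schwarz,
$$\|\E(VV^\top)^2\|_{\op}=\sup_v\sum_j\E V_j^2(v^\top V)^2\lesssim dK^2.$$
A block of a matrix has no larger norm than the whole, so Lemma \ref{matrix} gives
$$\D(\tX,\tX)\vee\D(\tX,\hY)\le\D(V,V)\lesssim dK^2/L+Lt/n\lesssim K\rho.$$
Shrinkage acts only on the event $T=\{\|X\|_2>\tau\}\cup\{\|Y\|_2>\varpi\}$. By the Cauchy--Schwarz and Markov inequalities,
$$\beta_1^2\vee\beta_2^2\le M\Prob(T)\le M\big(d_1^2M/\tau^4+d_2^2M/\varpi^4\big)\lesssim M\rho^2.$$
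Every term in (\ref{split}) is thus $\lesssim K\rho$, as required.

(b) Here $\beta_1=0$ and $\|\tX\|_{\psi_2}\lesssim1+\eta_1$. Since $n\ge d_1$, Lemma \ref{cross}(ii) gives $\D(\tX,\tX)\lesssim K(\rho\wedge t)$. This also gives the premise of (\ref{zeta}).

Put $S=R^2+M$. The variable $\E[(v^\top Y)^2\mid X]=(X^\top\Ts v)^2+\E[(v^\top\epsilon)^2\mid X]$ has $L^k$ norm $\lesssim S$. Given $X$, the vectors $\tX$ and $Y$ are independent. So H\"older's inequality and (F2) give, for $a=C(1+\eta_1)$,
$$\E\big[(v^\top Y)^2\exp((u^\top\tX)^2/a^2)\big]\lesssim S,\qquad\E\big[(v^\top Y)^2(u^\top X)^2\big]\lesssim S.$$
The same bounds hold for $\hY$. By (\ref{upper}), $\|\En\hY\hY^\top\|_{\op}\lesssim S+\varpi^2t/n\lesssim(S+R)t$. Lemma \ref{cross}(i) with $b^2=C(S+R)t$ now yields
$$\D(\tX,\hY)\lesssim(1+\eta_1)(1+R+\sqrt M)\rho.$$
As in (a), the bias satisfies
$$\beta_2\lesssim\sqrt{S\Prob(\|Y\|_2>\varpi)}\lesssim S\sqrt{d_2}/\varpi\lesssim(R^{3/2}+\sqrt M)\rho.$$
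Substituting into (\ref{split}) gives $R\alpha_1+\alpha_2\lesssim\Gamma\rho$.
\end{proof}

\subsection{Regression with heavy-tailed matrix responses}

The data are now $n$ independent copies of $(X,Y)$, where $X=(x_1,\dots,x_s)^\top$ and
$$Y=\sum_{k=1}^sx_k\Ts^{(k)}+E\in\mathbb{R}^{d_1\times d_2},\qquad\E[E\mid X]=0.$$
Assume $\sum_k\rank(\Ts^{(k)})\le r$ and $\max_k\|\Ts^{(k)}\|_{\op}\le R$. Put $m=d_1+d_2$, $A=\En XX^\top$ and
$$H_k=x_k\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad\sigma_k^2=\|\E H_k^2\|_{\op}=\|\E x_k^2YY^\top\|_{\op}\vee\|\E x_k^2Y^\top Y\|_{\op}.$$
Let $\psi_\tau(x)=\operatorname{sign}(x)(|x|\wedge\tau)$ act on symmetric matrices through their eigenvalues, and let $B_k$ be the upper right $d_1\times d_2$ block of $\En\psi_{\tau_k}(H_k)$. The estimator $\hT=(\hT^{(1)},\dots,\hT^{(s)})$ of \cite{LiWang} minimizes
$$\sum_{k,l}A_{kl}\langle\Theta^{(k)},\Theta^{(l)}\rangle-2\sum_k\langle B_k,\Theta^{(k)}\rangle+\lambda\sum_k\|\Theta^{(k)}\|_\star.$$

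\begin{theorem}\label{thm2}
Suppose $s\asymp\sqrt m$, $\|X\|_{\psi_2}\le\kappa$ and $\lambda_{\min}(\Sigma_{XX})\ge\kappa_0>0$. Suppose there is $\ell>1$ with $\big\|\E[(u^\top Ev)^2\mid X]\big\|_{L^\ell}\le M$ for all $u,v$. Choose $\tau_k\asymp\sigma_k\sqrt{n/\log m}$. There are constants $C_0(\kappa,\ell)$ and $C_1(\kappa,\kappa_0)$ such that, if $\delta\ge1$, $n\ge C_1(s+\delta\log s)$ and
$$\lambda\ge C_0(R+\sqrt M)\,\delta\sqrt{m\log m/n},$$
then with probability at least $1-m^{-\delta}$ there is a unique minimizer, and $\|\hT-\Ts\|_F\le4\sqrt{2r}\,\lambda/\kappa_0$.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{LiWang} has a larger failure probability, and it has $R\sqrt M$ in place of $R+\sqrt M$. The two factors are comparable for fixed $R,M>0$, and $R+\sqrt M\le2R\sqrt M$ whenever $R,M\ge1$. The dependence on $\ell$ is omitted from that statement but appears in its proof.
\end{remark}

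\begin{proof}
Take $t=C\delta\log m$ with $(2ms+1)e^{-t}\le m^{-\delta}$. Since $\log m\lesssim\log s$, Lemma \ref{cross}(ii) gives $\|A-\Sigma_{XX}\|_{\op}\lesssim\sqrt{(s+t)/n}$ and $A\succeq\frac{\kappa_0}2I$ when $C_1$ is large. So there is a unique minimizer.

By H\"older's inequality, $\E x_k^2(u^\top Yv)^2\lesssim\sum_l(u^\top\Ts^{(l)}v)^2+M$. Summing over an orthonormal basis of vectors $v$, or of vectors $u$, gives $\sigma_k^2\lesssim sR^2+mM$. The scalar inequalities $\psi_\tau(x)^2\le x^2$ and $\pm(\psi_\tau(x)-x)\le x^2/\tau$ hold for symmetric matrices in the order $\preceq$. Hence Lemma \ref{matrix} gives
$$\|B_k-\E x_kY\|_{\op}\le2\sigma_k^2/\tau_k+2\tau_kt/n\lesssim\sigma_k\delta\sqrt{\log m/n}.$$
(If $\sigma_k=0$, the left side vanishes.) Put $W_k=B_k-\sum_lA_{kl}\Ts^{(l)}$. Since $\E x_kY=\sum_l(\Sigma_{XX})_{kl}\Ts^{(l)}$ and $s(s+t)\lesssim\delta m\log m$,
$$\|W_k\|_{\op}\le\|B_k-\E x_kY\|_{\op}+R\sqrt s\,\|A-\Sigma_{XX}\|_{\op}\le\lambda/2$$
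when $C_0$ is large. Let $\Delta=\hT-\Ts$. Comparing the objective at $\hT$ and at $\Ts$ gives
$$\frac{\kappa_0}2\|\Delta\|_F^2\le\sum_k\Big(2\langle W_k,\Delta^{(k)}\rangle+\lambda\|\Ts^{(k)}\|_\star-\lambda\|\hT^{(k)}\|_\star\Big)\le2\lambda\sqrt{2r}\,\|\Delta\|_F,$$
where the last step uses (\ref{rank}) in each block and then Cauchy--Schwarz.
\end{proof}

\section{Discussions}\label{disc}

We close by justifying Remark \ref{reading}. Nothing in this section is used in the proofs above.

\emph{The constant in case (b) must depend on $M$, $k$ and $R$.} In \cite{LiWang} it is said to depend only on $\kappa_0$ and $\kappa$. Fix $d_1=d_2=r$ and $\delta$ so large that the probability asserted there exceeds $1/2$, and let $\eta_2=0$.

First let $\Ts=0$, $R=1$, and let $X$ be standard Gaussian with first coordinate $x_1$. Let $\epsilon=(\pm g(X),0,\dots,0)^\top$, with $g$ bounded and an independent fair sign. For large $n$ nothing is shrunk. As $n\to\infty$, $A\to I$ and $\sqrt nB_{11}$ is asymptotically normal with variance $w=\E[(x_1^2+\eta_1^2/4)g(X)^2]$. The optimality condition gives $\|A\|_{\op}\|\hT\|_{\op}\ge|B_{11}|-\lambda/2$. Uniform constants would therefore force $\sqrt w\lesssim\sqrt M+\eta_1^2$. This fails for $g=\sqrt M$ and $\eta_1=M^{1/4}$ as $M\to\infty$. It also fails for $\eta_1=0$ and $g=1_{\{|x_1|>z\}}/\sqrt{\Prob(|x_1|>z)}$ as $z\to\infty$, since $w\ge z^2$ while $M=2$ is admissible for $k$ close enough to $1$.

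Next let $X$ have independent sign coordinates, and take $\Ts=RI$, $\epsilon=0$, $M=1$, $\eta_1=0$ and $n=\lceil\sqrt R\rceil$. For large $R$ we have $\hY=cX$ with $c\asymp R^{3/4}$. The matrix $cI$ minimizes the unpenalized loss, so $\|\hT\|_\star\le\|cI\|_\star=O(R^{3/4})$. The error is then of order $R$, whereas the printed bound is $O(R^{3/4})$.

\emph{A minimizer need not exist.} If $\eta_1>0$, all the $\tX_i$ coincide with a positive probability that does not depend on $d_2$. Then $A$ has the eigenvalue $-\eta_1^2/4$, and the objective is unbounded below. The sample size conditions of \cite{LiWang} do not involve $d_2$, so they cannot ensure existence with probability tending to one as $d_2\to\infty$. They do give a weaker guarantee. In case (a), our proof with $V=\tX$ and $(d_1,\eta_1)$ in place of $(d,\eta)$ gives
$$\alpha_1\lesssim\delta(\sqrt M+\eta_1^2)\sqrt{d_1\log d_1/n}$$
with probability at least $1-d_1^{-\delta}$. Their condition then gives $\alpha_1\le\kappa_0/2$. In case (b), Lemma \ref{cross}(ii) gives $\alpha_1\le\kappa_0/2$ with probability at least $1-e^{-d_1}$ once $n\ge C(\kappa,\kappa_0)(1+\eta_1^4)d_1$. On these events there is a unique minimizer for every $\lambda$.

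\emph{Smaller values of $\lambda$.} On the event $\alpha_1\le\kappa_0/2$, identity (\ref{pop}) and $\|\hT\|_{\op}\le R+\|\Delta\|_{\op}$ give
$$\|\hT-\Ts\|_{\op}\le(2R\alpha_1+2\alpha_2+\lambda)/\kappa_0$$
for every $\lambda>0$. On that event the spectral bound therefore holds for the printed $\lambda$ with any implicit constant and any $R>0$.

\end{document}
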